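# Single-Link Clustering Is Asymptotically Bayes-Optimal for Mixtures of Branching Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-link clustering greedily maximizes the likelihood of a mixture of branching random walks. We determine how well it recovers such a mixture, and how well any method can. Consider $k$ critical walks in $\mathbb R^d$, each with between $n$ and $2n$ points. First, we show that single-link with a minimum cluster size misses a cluster with probability at most $1+o(1)$ times the Bayes risk. This holds in every fixed dimension, uniformly in the number of clusters and their overlap. Second, we find the Bayes risk up to a constant factor. Walks which occupy the same region can be consistently separated only when $d\ge 8$, and for $d\ge9$ single-link separates polynomially many of them. When many walks overlap, complete-link, group-average and Ward's method recover a vanishing fraction.

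## 1. Introduction

Kamvar, Klein and Manning (2002) attached a probabilistic model to each classical agglomerative algorithm, and proposed that the model should guide the choice of algorithm. Their model for single-link is a mixture of branching random walks, in which each point is a Gaussian perturbation of its parent in a hidden tree. Greedy likelihood maximization, however, is not a statistical guarantee. They observed that the most likely trees can be far from the true ones, and that overlapping walks are hard to pull apart. This leaves two questions. When can the walks be separated? Is single-link the right way to separate them?

Earlier work gives reasons for doubt. For independent samples from a density, single-link is not consistent for high-density clusters when $d\ge2$ (Hartigan, 1981). Duan and Roy (2024) average over the hidden trees instead of maximizing, and improve on single-link empirically. Zheng, Duan and Roy (2024) prove consistency of that approach under a condition that makes between-cluster distances exceed within-cluster distances. Moharrami, Moore and Xu (2025) compute how much of a planted tree the minimum spanning tree recovers, for independent edge weights. We know of no earlier determination of the Bayes risk for overlapping walks.

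Eight is known to be the critical dimension for *intersections* of branching processes. See Perkins (1990) for super-Brownian motion, and Baran (2024), Asselah and Schapira (2024) and Ishak (2026) for lattice walks. Our Lemma 2 is an estimate of this familiar kind, proved in the form we need. The new step is statistical. We show that almost every encounter close enough to mislead single-link also defeats every other method.

Section 2 sets up the model. Section 3 bounds the risk of single-link, proves a matching lower bound for all methods, and then shows that the ratio of its risk to the Bayes risk tends to one. Section 4 shows that the other classical algorithms fail on this model.

## 2. Mixtures of Branching Random Walks

### 2.1. The Model

Fix $d$. A *skeleton* $T$ is a Galton–Watson tree with Poisson(1) offspring, conditioned on $n\le |T|<2n$. Its root is placed according to the $N(0,\ell^2I)$ density $g$. Each child is displaced from its parent by an independent step with the $N(0,I)$ density $\varphi$. The resulting point set has diameter of order $n^{1/4}$, and we assume $\ell\ge n^{1/4}$.

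We draw $k\ge2$ independent clusters $C_1,\dots,C_k$ in this way, with skeletons $T_1,\dots,T_k$. Only the unlabelled union $X$ is observed.

An unconditioned tree has size $m$ with probability $e^{-m}m^{m-1}/m!\asymp m^{-3/2}$, so the conditioning event has probability $q\asymp n^{-1/2}$. Given its size, the randomly labelled tree is uniform among the $m^{m-1}$ rooted labelled trees.

An *explanation* $F$ of $X$ is a list of $k$ rooted trees, with sizes in $[n,2n)$, whose vertex sets partition $X$. The joint density of $(X,F)$, with respect to $dX/|X|!$ and counting measure, is

$$\mathcal L(F)=q^{-k}e^{-|X|}\prod_{\text{roots }x}g(x)\prod_{\text{edges }xy}\varphi(x-y).\tag{1}$$

Poisson offspring is the natural choice here, because no factor depending on the degrees appears in (1).

A *method* $M$ is a measurable map from $X$ to a partition of $X$. It may depend on $d,n,k,\ell$. Its *risk* is

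$$\mathcal R(M)=P(C_1\text{ is not a block of }M(X)),$$

the expected fraction of clusters it misses. The Bayes risk is $\mathcal R^*=\inf_M\mathcal R(M)$.

To obtain a partition from single-link, we use a standard size rule (Imielińska, Kalantari & Khachiyan, 1993). The method $\mathrm{SL}_n$ scans the pairs of points by increasing distance, and merges their current clusters *unless both already have at least $n$ points*. It needs neither $k$, nor $\ell$, nor the step variance.

The risk will be governed by

$$\pi=\psi\,\frac{n^{d/4}}{\ell^d},\qquad 
\psi=\begin{cases}1,&d\le7,\\ 1/\log n,&d=8,\\ (\log n/\sqrt n)^{(d-8)/2},&d\ge9.\end{cases}$$

Throughout, $n$ is large in terms of $d$, and $\lesssim$ hides constants depending only on $d$. All $o(\cdot)$ terms are uniform in $k$ and $\ell$. We write $\xi$ for a step, $\rho$ for distance in a skeleton, and $S^t$ for the closed $t$-neighborhood of a set $S$. We also fix

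$$r=4\sqrt{\log n},\qquad s=\tfrac12\sqrt{\log n},\qquad \varepsilon=n^{-1/2}.$$

### 2.2. Skeletons

Let $v$ have depth at least $H$, with ancestors $v=v_0,v_1,\dots,v_H$. The *bush* at $v_i$ is the component of $v_i$ after the edges of this path are deleted. The *$H$-view* of $v$ consists of the path, the bushes at $v_0,\dots,v_{H-1}$, and their steps.

In the *spine model*, the path is infinite and the bushes are independent unconditioned Poisson(1) trees, again with Gaussian steps.

Call a cluster *tame* if its root is within $\ell^2$ of the origin, its edges have length at most $r$, and each $\rho$-ball of radius $u\ge1$ has at most $80u^2\log n$ vertices. We refer to the last condition as the *ball bound*.

**Lemma 1**

*(a) The expected number of ordered pairs in $T$ at distance $j$ is at most $2n(j+1)$. The expected height of $T$ is $O(\sqrt n)$.*

*(b) For any set $\mathcal E$ of $H$-views, the expected number of vertices with view in $\mathcal E$ is $\lesssim nP_{\rm spine}(\mathcal E)$. The expected number with depth less than $H$ is $\lesssim H\sqrt n$.*

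*(c) A cluster is tame with probability $1-O(n^{-3})$.*

**Proof:** (a) On $m$ labelled vertices there are at most $m^{j+1}$ directed paths with $j$ edges. Each lies in $(j+1)m^{m-j-2}$ of the $m^{m-2}$ trees. A uniform rooted tree of size $m$ has expected height $O(\sqrt m)$ (Rényi & Szekeres, 1967).

(b) We use the many-to-one formula (Lyons, Pemantle & Peres, 1995). In an unconditioned tree, the expected sum of a functional over the vertices of depth $h$ equals its expectation in the spine model cut off after bush $h$. The first count is therefore

$$q^{-1}E\big[1_{\mathcal E}\,\#\{h\ge H: n\le S_h<2n\}\big],$$

where $S_h$ is the total size of bushes $0,\dots,h$. Once $S_h$ is in $[n,2n)$, each further bush takes it out with probability $\gtrsim n^{-1/2}$. Given the view, the number of such $h$ thus has mean $O(\sqrt n)$. The second count is at most $H/q$.

(c) The conditions on the root and edges follow from $P(|\xi|>t)\lesssim e^{-t^2/4}$. For the ball bound, let $Z_i$ be the total size of generation $i$ in bushes $0,\dots,u$ of the spine model. Then $Ee^{\theta_0Z_i}=e^{(u+1)\theta_i}$, where $\theta_{i+1}=e^{\theta_i}-1$.

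Take $\theta_0=1/(4u)$. Since $e^\theta-1\le\theta+\theta^2$ on $[0,1]$, we have $\theta_i\le1/(2u)$ for $i\le u$. Hence $P(Z_i>40u\log n)\le en^{-10}$. Apply the many-to-one formula, sum over $i\le u\le2n$ and all depths below $2n$, and divide by $q$. ∎

### 2.3. How Often Walks Meet

Let $Y_i$ be $C_i$ translated to have its root at $0$. The *shape* of the cluster is $Y_i$ together with its skeleton. Put $D=Y_1-Y_2$, and let $z$ be the root of $C_2$ minus the root of $C_1$. Then $\operatorname{dist}(C_1,C_2)\le t$ exactly when $z\in D^t$. For any set $S$ determined by the two shapes,

$$P(z\in S)\lesssim \ell^{-d}\,E\operatorname{vol}(S).\tag{2}$$

**Lemma 2** *For $1\le t\le n^{1/4}$, the number $N_t$ of balls of radius $t$ needed to cover $Y_1$ satisfies $EN_t\lesssim n/t^4$. Moreover, $E\operatorname{vol}(D^r)\lesssim n^{d/4}\psi$.*

**Proof:** *Covering.* Choose $J$ with $2^J\le t^2<2^{J+1}$, and put $V_0=T$. For $1\le j\le J$, sort the vertices whose subtree has height at least $2^j$ by their depth modulo $2^j$. Let $V_j$ be the smallest class, together with the root.

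A bush has height at least $u$ with probability $O(1/u)$, by Kolmogorov's survival estimate. Lemma 1(b) therefore gives $E|V_j|\lesssim n4^{-j}$.

Every vertex has an ancestor in $V_j$ within $2^{j+1}$ generations, counting the root as its own ancestor. Link each vertex of $V_j$ to such an ancestor in $V_{j+1}$. Given $T$, the displacement along this link is Gaussian with variance $O(2^j)$.

The links lead every vertex to some $v\in V_J$. Let $R_v$ be the largest Euclidean distance to $v$ from a vertex led to it. With $p=d+9$, Hölder's inequality gives $(\sum_j a_j)^p\lesssim\sum_j2^{(J-j)p/4}a_j^p$. Thus

$$E\sum_{v\in V_J}R_v^p\lesssim\sum_{j<J}2^{(J-j)p/4}\,n4^{-j}\,2^{jp/2}\lesssim nt^{p-4}.$$

The first claim follows from $N_t\lesssim\sum_v(1+(R_v/t)^p)$.

*Dimensions other than eight.* By independence, $E\operatorname{vol}(D^t)\lesssim t^d(EN_t)^2\lesssim n^2t^{d-8}$. Take $t=r$ if $d\ge9$, and $t=n^{1/4}$ if $d\le7$.

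*Dimension eight.* We adapt the test-function method of Baras and Pierre (1984). For each power of two $t\in[r,n^{1/10}]$, choose a smooth $\theta_t$ with values in $[0,1]$ which equals $1$ on $Y_1^t$ and $0$ outside $Y_1^{3t}$, with $|\nabla\theta_t|\lesssim t^{-1}$ and $|\nabla^2\theta_t|\lesssim t^{-2}$. Let $\theta$ be the average of these $\asymp\log n$ functions. The supports of their derivatives have bounded overlap, and $E\operatorname{vol}(Y_1^{3t})\lesssim nt^4$. Hence

$$E\big(\|\nabla^2\theta\|_2^2+\|\nabla\theta\|_4^4\big)\lesssim n/\log n,\qquad E\operatorname{vol}(\operatorname{supp}\theta)\lesssim n^{1.4}.$$

Fix $Y_1$. Let $u(x)$ be the probability that an unconditioned walk from $x$, with Poisson$(1-\varepsilon)$ offspring, hits $Y_1^r$. The walk has finite mean size, so $u$ is integrable. Changing the offspring mean in this way alters the probability of each tree of size below $2n$ by a bounded factor. Consequently

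$$E[\operatorname{vol}(D^r)\mid Y_1]\lesssim\sqrt n\int u.$$

Outside $Y_1^r$ we have $1-u=\exp(-(1-\varepsilon)\varphi*u)$, so $\varphi*u-u\ge\varepsilon u+u^2/2$. Multiply by $\zeta^4$, where $\zeta=1-\theta$, and integrate:

$$\varepsilon\int\zeta^4u+\tfrac12\int\zeta^4u^2\le\int u\,(\varphi*\zeta^4-\zeta^4).$$

Put $\delta=\zeta(x+\xi)-\zeta(x)$ and $\beta=4|E_\xi\delta|+8E_\xi\delta^2$. Expanding $(\zeta+\delta)^4$ gives $\varphi*\zeta^4-\zeta^4\le\zeta^2\beta+3E_\xi\delta^4$. Using $u\zeta^2\beta\le(\zeta^4u^2+\beta^2)/2$ and $u\le1$, and then Taylor's formula, we get

$$\varepsilon\int\zeta^4u\lesssim\int\big[(E_\xi\delta)^2+E_\xi\delta^4\big]\lesssim\|\nabla^2\theta\|_2^2+\|\nabla\theta\|_4^4 .$$

Since $\zeta=1$ off the support of $\theta$, this yields $E\operatorname{vol}(D^r)\lesssim n^2/\log n+n^{1.9}$. ∎

## 3. The Risk of Single-Link Clustering

### 3.1. An Upper Bound

For a data point $x$, let $b(x)$ be the least $t$ such that the skeleton edges of length at most $t$ connect $x$ to a set of at least $n$ points, itself included. Say that $C_1$ and $C_i$ *conflict* if $|x-y|\le\max\{b(x),b(y)\}$ for some $x\in C_1$ and $y\in C_i$.

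**Theorem 1** *If $C_1$ conflicts with no other cluster, then $\mathrm{SL}_n$ recovers it. Moreover, $\mathcal R(\mathrm{SL}_n)\lesssim k\pi$, and $C_1$ is a node of the ordinary single-link dendrogram with probability $1-O(k\pi)$.*

**Proof:** Suppose a pair $x\in C_1$, $y\notin C_1$ causes a merge. One of their current clusters, say that of $x$, has fewer than $n$ points. No pair touching this cluster has been refused, so it contains everything reachable from $x$ by steps shorter than $|x-y|$. Hence $b(x)\ge|x-y|$, which is a conflict.

Without conflicts, then, $C_1$ is a union of output blocks. Every output block has at least $n$ points and $|C_1|<2n$, so $C_1$ is a single block.

Let $L_i$ be the longest edge length in $C_i$. Call $C_1,C_2$ *close* if their distance is at most $\max\{r,L_1,L_2\}$. Conflicting clusters are close. A cluster close to no other is also a node of the ordinary dendrogram.

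Integrating over the root of $C_2$ gives

$$P\big(C_1\text{ not tame},\ \operatorname{dist}(C_1,C_2)\le\max\{r,L_1\}\big)\lesssim\ell^{-d}n^2E[\max\{r,L_1\}^d;\ C_1\text{ not tame}]\lesssim\ell^{-d}r^d/n.$$

The same holds with the clusters exchanged, so

$$P(C_1,C_2\text{ are close but not both tame})=o(\pi).\tag{3}$$

Close tame clusters have $z\in D^r$. By (2) and Lemma 2, this has probability $O(\pi)$. Now sum over the other clusters. ∎

### 3.2. A Lower Bound for All Methods

The lower bound holds even if a constant fraction of the cluster may be wrong.

**Theorem 2** *For every method, with probability $\gtrsim\min\{1,k\pi\}$, no output block differs from $C_1$ in at most $n/10$ points. In particular, $\mathcal R^*\asymp\min\{1,k\pi\}$.*

**Proof:** We move a large branch from one skeleton to another, leaving $X$ unchanged.

Let $\kappa$ be $\varepsilon$ times the uniform density on the ball of radius $s$. On that ball $\varphi\gtrsim n^{-1/8}$, so $\kappa\le\varphi$. Mark each edge independently with probability $\kappa/\varphi$, evaluated at its step. In (1), marked edges now contribute $\kappa$ and unmarked edges contribute $\varphi-\kappa$. Given only the skeleton, each edge is marked with probability $\varepsilon$.

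Call an edge *heavy* if the branch below it has at least $n/4$ vertices, and let $K$ be a large constant. A *move* $F\to F'$ deletes a marked heavy edge $e$ of $T_1$, and joins the detached branch $B$ to another tree $T_i$ by a new marked edge $e'$. We require that both $F$ and $F'$ be explanations, and that $T_1$ in $F$ and $T_i$ in $F'$ each have at most $K$ marked heavy edges. Give the move the weight

$$Q=\mathcal L(F)\kappa(e')=\mathcal L(F')\kappa(e).$$

We write $\int Q$ for the sum over moves, integrated over $X$.

*Reduction to two moments.* No method succeeds at both ends of a move. Indeed, blocks approximating $C_1$ and $C_1\setminus B$ would intersect, hence coincide, and this would force $|B|\le n/5$.

Let $\Phi(F)$ be the sum of $\kappa(e')$ over moves out of $F$. Let $\Phi'(F')$ be the sum of $\kappa(e)$ over moves into $F'$. Both marginals of $Q/(\Phi+\Phi')$ are at most $\mathcal L$. By Cauchy–Schwarz,

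$$2P(\text{failure})\ge\int\frac{Q}{\Phi+\Phi'}\ge\frac{(\int Q)^2}{E\Phi^2+E\Phi'^2}.\tag{4}$$

*The denominator.* Put

$$W_i=\sum_{x\in C_1,\,y\in C_i}\kappa(x-y),\qquad\mu=n^2\varepsilon\ell^{-d}.$$

Both $\Phi$ and $\Phi'$ are at most $K\sum_{i\ge2}W_i$. Given $C_1$, the $W_i$ are independent with means $O(\mu)$.

Expand $W_2^2$ and integrate over $z$. A quadruple $v,v'\in T_1$, $w,w'\in T_2$ contributes $O(\ell^{-d})$ times the value of $\kappa*\kappa$ at an $N(0,tI)$ vector, where $t=\rho(v,v')+\rho(w,w')$. The function $\kappa*\kappa$ has integral $\varepsilon^2$ and supremum $O(\varepsilon^2s^{-d})$. Its expected value is therefore $\lesssim\varepsilon^2(s^2+t)^{-d/2}$.

By Lemma 1(a), the expected number of quadruples with a given $t$ is $\lesssim n^2(t+1)^3$. There are at most $16n^4$ quadruples in all. Hence

$$EW_2^2\lesssim\ell^{-d}\varepsilon^2\Big[n^2\sum_{t\le\sqrt n}\frac{(t+1)^3}{(s^2+t)^{d/2}}+n^{4-d/4}\Big]\lesssim\frac{\ell^{-d}\varepsilon^2n^{4-d/4}}{\psi}=\frac{\mu^2}{\pi}.\tag{5}$$

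The denominator in (4) is thus $\lesssim k^2\mu^2+k\mu^2/\pi$.

*The numerator.* Fix $i$. A move is described by three rooted trees, $A=T_1\setminus B$, $B$ and $A'=T_i$, and by three vertices $v\in A$, $w\in B$, $v'\in A'$. Here $e$ joins $v$ to the root of $B$, and $e'=wv'$. By (1), these moves have total weight

$$q^{-2}\varepsilon^2\,E\sum_{v,w,v'}1\{\text{the move is allowed}\}\,g(o').$$

In this expectation the three shapes are independent unconditioned marked walks. The root of $A$ has density $g$, the steps along $e$ and $e'$ are uniform in the ball of radius $s$, and $o'$ is the resulting position of the root of $A'$.

With probability $\gtrsim n^{-3/2}$, we have $|A|,|A'|\in[n,3n/2)$ and $|B|\in[n/4,n/2]$, with all three heights $O(\sqrt n)$. Fix such skeletons and any of the $\gtrsim n^3$ triples $v,w,v'$.

Both glued trees have admissible size, height $O(\sqrt n)$, and at most eight heavy edges per generation. Their expected numbers of marked heavy edges are therefore $O(1)$. Also $E|o'|^2\lesssim\ell^2$. For large $K$, with probability at least $1/2$ the move is allowed and $|o'|\le K\ell$, so that $g(o')\gtrsim\ell^{-d}$.

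The total weight for this $i$ is $\gtrsim n\cdot\varepsilon^2\cdot n^{-3/2}\cdot n^3\ell^{-d}=\mu$. Thus $\int Q\gtrsim k\mu$, and (4) gives $P(\text{failure})\gtrsim k\pi/(1+k\pi)$. ∎

### 3.3. Bayes Optimality

Theorems 1 and 2 leave room for a better method to gain a constant factor. Our main result rules this out.

**Theorem 3** *In every fixed dimension,*

$$\lim_{n\to\infty}\ \sup_{k\ge2,\ \ell\ge n^{1/4}}\ \frac{\mathcal R(\mathrm{SL}_n)}{\mathcal R^*}=1.$$

Say that two clusters are *in contact* if they conflict or lie within distance $s$. The proof rests on the following lemma, established in sections 3.3.1 and 3.3.2.

**Lemma 3** *For each fixed $\eta\in(0,1/20)$ there is a property of a pair of walks, called being entangled, such that:*

*(i) $P(C_1,C_2\text{ are in contact but not entangled})\le(O(\eta)+o(1))\pi$.*

*(ii) Uniformly over methods $M$, the probability that $M$ recovers $C_1$ while $C_1$ is entangled with another cluster is at most $o(1)\mathcal R(M)$.*

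**Proof of Theorem 3:** Let $\mathcal A$ be the event that $C_1$ is entangled with another cluster. By (ii), $P(\mathcal A)\le(1+o(1))\mathcal R^*$. Fix $\Lambda\ge2$.

Suppose first that $k\pi\le\Lambda$. Theorem 2 gives $k\pi\lesssim\Lambda\mathcal R^*$. By Theorem 1 and (i),

$$\mathcal R(\mathrm{SL}_n)\le P(\mathcal A)+(O(\eta)+o(1))k\pi\le(1+O(\Lambda\eta)+o(1))\mathcal R^*.$$

Suppose instead that $k\pi>\Lambda$. Put $k'=\lceil\Lambda/\pi\rceil\le k$ and $W=\sum_{i=2}^{k'}W_i$. If $W>0$, then $C_1$ is in contact with one of $C_2,\dots,C_{k'}$.

Given its skeleton, a point of depth $h$ has law $N(0,(\ell^2+h)I)$. The expected height is $O(\ell^2)$. So, outside an event of probability $O(K^{-2})$, at least half of $C_1$ lies within $K\ell$ of the origin. When this happens, the same two facts give $E[W\mid C_1]\ge c_Kk'\mu$ for some $c_K>0$. By (5) and Chebyshev's inequality,

$$P(W=0)\lesssim K^{-2}+1/(c_K^2\Lambda).$$

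Optimizing over $K$ gives $P(W=0)\le\tau(\Lambda)$, where $\tau(\Lambda)\to0$ as $\Lambda\to\infty$. Since $k'\pi\le2\Lambda$, part (i) yields

$$(1+o(1))\mathcal R^*\ge P(\mathcal A)\ge1-\tau(\Lambda)-O(\Lambda\eta)-o(1).$$

In both cases, let $n\to\infty$, then $\eta\to0$, and then $\Lambda\to\infty$. ∎

#### 3.3.1. DIMENSION AT LEAST EIGHT

Here the outcome changes sharply at distance $\sqrt{\log n}$. A more distant neighbor rarely disturbs single-link. A nearer one offers some branch a much more likely attachment than its true one.

Write $t_a=\sqrt{a\log n}$, so that $P(|\xi|>t_a)=n^{-a/2+o(1)}$. Call a pair of points *long* if its length is at least $t_{1-2\eta}$. An edge is long with probability $p=n^{-1/2+\eta+o(1)}$.

For an edge $e$ with branch $B_e$ below it, let $U(e)$ be the sum of $\varphi(x-y)$ over long pairs with $x\in T\setminus B_e$ and $y\in B_e$. Put $m=n^{1-\eta/2}$. Call a vertex $v$ *regular* if:

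1. $n+m\le|T|<2n-m$;
2. $b(v)\le t_{1+2\eta}$;
3. some long edge $e$ has $v\in B_e$, $|B_e|\le m$ and $U(e)\le n^{-1/2+2\eta}$.

We claim that the expected number of irregular vertices is at most $n^{1-\eta/4+o(1)}$.

Condition 1 fails with probability $O(m/n)$.

Given $T$, the expected number of vertices cut off from $v$ by an edge longer than $t_{1+2\eta}$ is at most $4n\cdot\operatorname{height}(T)\cdot n^{-1/2-\eta+o(1)}$. If condition 1 holds and condition 2 fails, more than $m$ vertices are cut off. By Markov's inequality and Lemma 1(a), this affects at most $n^{1-\eta/2+o(1)}$ vertices $v$ in expectation.

For condition 3, put $H=\lceil n^{(1-\eta)/2}\rceil$. In the spine model, the first $H$ path edges include no long edge with probability $(1-p)^H\le\exp(-n^{\eta/2-o(1)})$. The first $H$ bushes have more than $m$ vertices with probability $\lesssim H/\sqrt m\lesssim n^{-\eta/4}$. By Lemma 1(b), these two events and the vertices of depth below $H$ account for $O(n^{1-\eta/4})$ vertices.

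It remains to control $U$. Condition on a skeleton satisfying the ball bound, and on the step of a long edge $e$. The pair $e$ itself contributes at most $pn^{o(1)}$ to $U(e)$. For any other pair across $e$, the difference $x-y$ has density $\lesssim\rho(x,y)^{-d/2}\le\rho(x,y)^{-4}$. Its expected contribution is therefore $\lesssim p\,\rho(x,y)^{-4}$.

At most $O(u^4\log^2n)$ pairs across $e$ have $\rho\le u$. Summing dyadically, the conditional mean of $U(e)$ is at most $pn^{o(1)}$. The probability that one of the first $H$ edges above $v$ is long and violates the bound on $U$ is thus at most

$$Hp\cdot pn^{o(1)}/n^{-1/2+2\eta}=n^{-\eta/2+o(1)}.$$

Together with Lemma 1(c), this proves the claim.

Say that $C_1$ and $C_i$ are *entangled* if there are regular vertices $x\in C_1$ and $y\in C_i$ with $|x-y|\le t_{1-6\eta}$.

**Proof of (i):** By (2), an irregular vertex of either cluster lies within $r$ of the other with probability at most $\ell^{-d}n^{2-\eta/4+o(1)}=o(\pi)$. Outside this event and that of (3), contact without entanglement implies

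$$z\in D^{t_{1+2\eta}}\setminus D^{t_{1-6\eta}}.$$

For $a\ge1$ we have Kneser's inequality $\operatorname{vol}(D^{at})\le a^d\operatorname{vol}(D^t)$, because each Voronoi cell of $D$ is star-shaped about its site. The displayed set therefore has volume $\lesssim\eta\operatorname{vol}(D^r)$. Apply (2) and Lemma 2. ∎

**Proof of (ii):** Let $F$ be an explanation in which $M$ recovers $C_1$ and $C_1$ is entangled. Choose a witnessing pair $x,y$, and an edge $e$ given by condition 3 for $x$. Replace $e$ by $xy$. By condition 1, the result $F'$ is an explanation. Its first cluster is a proper subset of an output block, so $M$ fails at $F'$.

From $F'$ and $M(X)$ we can read off the original $C_1$, as the block containing the new first cluster. This determines $B_e$. It also determines $xy$, the only edge of $F'$ leaving $B_e$. Thus the explanations mapped to $F'$ differ only in the long pair $e$, and they share the same value $U(e)$. By (1), their total density is at most

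$$\mathcal L(F')\,\frac{U(e)}{\varphi(x-y)}\lesssim\mathcal L(F')\,\frac{n^{-1/2+2\eta}}{n^{-1/2+3\eta}}.$$

Summing over $F'$ and integrating over $X$ gives the bound $O(n^{-\eta})\mathcal R(M)$. ∎

#### 3.3.2. DIMENSION AT MOST SEVEN

Here we show that walks which come close almost always have many nearly coincident points. Put $h=(\log n)^{-2}$. Say that $C_1$ and $C_i$ are *entangled* if both are tame and at least $\log n$ pairs $(x,y)\in C_1\times C_i$ satisfy $|x-y|\le h$.

**Proof of (ii):** Exchange the roles of such an $x$ and $y$ in the two skeletons. By tameness, this changes $O(\log n)$ edge factors in (1), each by a factor $e^{O(rh)}$. It changes root factors by $e^{O(h)}$. Hence the new explanation satisfies $\mathcal L(F')\ge\mathcal L(F)/2$.

If $M$ recovers $C_1$ at $F$, it fails at $F'$. Moreover, $F'$ and $M(X)$ determine $F$. The original $C_1$ is the block containing most of the new first cluster, and comparing the two identifies $x$ and $y$. Each such $F$ has at least $\log n$ images, so the probability in (ii) is at most $2\mathcal R(M)/\log n$. ∎

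**Proof of (i):** Let $G$ be the set of points within $h$ of $x-y$ for at least $\log n$ pairs $(x,y)\in Y_1\times Y_2$. By (2) and (3), it suffices to prove

$$E[\operatorname{vol}(D^r\setminus G);\ \text{both skeletons satisfy the ball bound}]\le(O(\eta)+o(1))n^{d/4}.\tag{6}$$

Call a dyadic cube *dense* if at least a fraction $1-\eta$ of it lies in $G$. We find dense cubes near every point of $D$ at many scales, and deduce that they cover most of $D^r$.

*Step 1: one scale.* Take two independent spine models, and a power of four $t\in[n^{1/8},n^{1/4}]$. The *piece at scale $t$* consists of generations $0,\dots,t$ of the bushes at $v_t,\dots,v_{2t-1}$. Let $\alpha$ be the counting measure of its positions relative to $v_t$. Define $\alpha'$ likewise in the second model.

Let $f(y)$ be the number of pairs, one point from each piece, whose difference is within $h$ of $y$, divided by the volume of a ball of radius $h$. Call the scale *good* if

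$$\int_{|y|\le K\sqrt t}f\ge\frac{t^4}{K},\qquad \int\min\{1,\gamma\sqrt t\,|\omega|\}^2|\hat f(\omega)|^2d\omega\le K\gamma^{1/2}t^{8-d/2}.\tag{7}$$

We claim that for each $\delta>0$ there is a $K$ such that, for every fixed $\gamma\in(0,1)$ and large $n$, the scale is good with probability at least $1-\delta$.

The generation sizes of a piece form a martingale started at $t$, with variance $ti$ at generation $i$. By Kolmogorov's maximal inequality, they stay above $t/2$ for $ct$ generations with probability at least $1-4c$. Also, the expected number of pairs whose difference exceeds $K\sqrt t-h$ is $O(t^4/K^2)$. Taking $c$ small and then $K$ large gives the first condition.

For the second, a piece has on average $O(t^2(u+1))$ pairs at distance $u$, and none with $u>3t$. To see this, specify the two bushes, or the common bush and the generation of the last common ancestor. There are $O(t^2)$ choices, then at most $u+1$ choices of the two generations, and each pattern has mean count one. Hence

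$$E|\hat\alpha(\omega)|^2\lesssim t^2\sum_{u\le3t}(u+1)e^{-u|\omega|^2/2}\lesssim t^2\big(1+\min\{t^2,|\omega|^{-4}\}\big).$$

The Fourier transform of the uniform density on the $h$-ball is bounded by one and has squared norm $O(h^{-d})$. The second integral in (7) therefore has mean

$$\lesssim t^4h^{-d}+t^4\int(\gamma\sqrt t\,|\omega|)^{1/2}\min\{t^4,|\omega|^{-8}\}\,d\omega\lesssim\gamma^{1/2}t^{8-d/2}$$

for large $n$. This is where $d\le7$ is used. Markov's inequality proves the claim.

Now suppose (7) holds. Take any translate of the grid of side $\gamma\sqrt t$, and let $\bar f$ be the average of $f$ on each cube. By Jensen's inequality and Plancherel's theorem,

$$\|f-\bar f\|_2^2\lesssim\sup_{|y|\le\gamma\sqrt{dt}}\|f-f(\cdot+y)\|_2^2\lesssim K\gamma^{1/2}t^{8-d/2}.$$

The cubes meeting the ball in (7) have total volume at most $(4K)^dt^{d/2}$. Those with

$$\bar f\ge a:=\frac{t^{4-d/2}}{2K(4K)^d}$$

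therefore carry mass at least $t^4/(2K)$. If each of them had $f<\bar f/2$ on more than a fraction $\eta$, we would get $\|f-\bar f\|_2^2\ge\eta at^4/(8K)$. This is impossible once $\gamma$ is a small enough power of two, depending on $K$ and $\eta$.

So one of these cubes has $f\ge a/2$ on a fraction at least $1-\eta$. Since $ah^d/\log n\to\infty$, at least $\log n$ pairs contribute at each such point.

*Step 2: all points, many scales.* There are $J\asymp\log n$ scales, and their pieces are independent. More than $J/4$ are bad with probability at most $2^J\delta^{J/4}$. Fix $\delta$ so that this is below $n^{-10}$.

Let $\Delta_t$ be the displacement from $v_0$ to $v_t$ in the first model, minus that in the second. For $t=4^j$, the Gaussian vectors $\Delta_t/\sqrt t$ have covariances $2\cdot2^{-|j-j'|}I$. This matrix has norm at most $6$, so $\sum_t|\Delta_t|^2/t$ is stochastically dominated by $6\chi^2_{dJ}$. For a large constant $K'$, the probability that $|\Delta_t|>K'\sqrt t$ at more than $J/4$ scales is also below $n^{-10}$.

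Both exceptional events depend only on the two $H$-views, where $H=\lceil2n^{1/4}\rceil$. Any path of length $H$ in a skeleton defines an $H$-view, by rooting at its last vertex. Given the unrooted tree, that vertex is the actual root with probability at least $1/(2n)$. By Lemma 1(b), the expected number of paths with view in $\mathcal E$ is therefore $\lesssim n^2P_{\rm spine}(\mathcal E)$.

Applying this to both skeletons, an exceptional pair of paths exists with probability $O(n^{-6})$. Since $\operatorname{vol}(D^r)\lesssim n^2r^d$ always, this event is negligible in (6).

Under the ball bound, every vertex starts a path of length $H$. So, outside the exceptional event, every $y\in D^r$ has the following property. For at least $J/2$ scales $t$, some dense cube of side $\gamma\sqrt t$ lies within the ball of radius $K''\sqrt t$ about $y$. Here $K''$ is a constant.

*Step 3: covering.* We use a Marcinkiewicz integral (Stein, 1970, chapter I). Let $\Omega$ be the union of all dense cubes. It is the disjoint union of the maximal ones, so

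$$\operatorname{vol}(\Omega\setminus G)\le\eta\operatorname{vol}(\Omega),\qquad\operatorname{vol}(\Omega)\le2\operatorname{vol}(G)\le2\operatorname{vol}(D^r).$$

For $y\notin\Omega$, put

$$I(y)=\int_\Omega\frac{\operatorname{dist}(x,\Omega^c)}{|x-y|^{d+1}}\,dx.$$

Integrating first over $y$ gives $\int_{\Omega^c}I\lesssim\operatorname{vol}(\Omega)$.

If $y\in D^r\setminus\Omega$, the concentric half of each cube from step 2 contributes at least a positive constant to $I(y)$. Its points have distance between $\gamma\sqrt t/4$ and $K''\sqrt t$ from $y$, so each is counted at a bounded number of scales. Hence $I(y)\ge c_\eta J$ for some $c_\eta>0$. It follows that

$$\operatorname{vol}(D^r\setminus G)\le\operatorname{vol}(\Omega\setminus G)+\operatorname{vol}(D^r\setminus\Omega)\le(2\eta+o(1))\operatorname{vol}(D^r).$$

Lemma 2 now gives (6). ∎

### 3.4. Practical Consequences

When $\ell=n^{1/4}$, all the walks occupy the same region. Figure 1 shows how many of them can then be separated. By Theorem 3, averaging over skeletons in (1) cannot improve even the leading constant in the risk.

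| **Dimension** | **Order of the Bayes risk** | **Risk tends to zero exactly when** |
|---|---|---|
| $d\le7$ | $1$ | never |
| $d=8$ | $\min\{1,\ k/\log n\}$ | $k=o(\log n)$ |
| $d\ge9$ | $\min\{1,\ k(\log n/\sqrt n)^{(d-8)/2}\}$ | $k=o\big((\sqrt n/\log n)^{(d-8)/2}\big)$ |

Figure 1: Separating $k\ge2$ walks in a common region. Single-link attains each rate.

The number of clusters need not be supplied. If $k^2\pi\to0$, Theorem 1 and a union bound show that $\mathrm{SL}_n$ returns the whole true partition, and hence $k$, with probability tending to one.

## 4. The Other Classical Methods

The other classical algorithms cannot separate many overlapping walks, however their dendrograms are cut.

**Theorem 4** *Let $\ell=n^{1/4}$ and $n,k\to\infty$. For complete-link, group-average (with squared or unsquared distances), and Ward's method, the probability that $C_1$ is a node of the dendrogram tends to zero.*

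**Proof:** Rescale space by $n^{-1/4}$. Call a cluster *typical* if it lies within $R$ of the origin and at least half of its ordered pairs are at distance at least $1/R$.

A tame cluster has rescaled diameter at most $3N_{n^{1/4}}$, which has bounded mean by Lemma 2. By Lemma 1(a), the pairs with $\rho\le\sqrt n/R$ form an expected fraction $O(R^{-2})+o(1)$. Any other pair is within $1/R$ with probability $O(R^{-d/2})$. So a cluster is typical with probability arbitrarily near one when $R$ is large. By symmetry among the clusters, it suffices to bound the number of typical clusters which are nodes in terms of $R$ and $d$.

Suppose there are $m$ such nodes, and let $C$ be the first to be completed. Up to that moment, the merges inside them form the start of a valid run of the algorithm on their union. This partial run always has at least $m$ clusters, each with fewer than $2n$ points. We show that the mean distance within $C$ tends to zero as $m\to\infty$, which contradicts typicality. Constants may now depend on $R$.

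*Complete-link.* In fixed dimension, its $m$-clustering has maximum diameter within a factor $O(\log m)$ of the optimum (Ackermann, Blömer, Kuntze & Sohler, 2014). Thus $\operatorname{diam}C\lesssim m^{-1/d}\log m$.

*Ward's method.* A merge costs at most the smaller cluster size times the squared distance between centroids. Among $j\ge2$ centroids, two are within $O(j^{-1/d})$. Hence every merge costs $\lesssim nm^{-2/d}$.

When $C$ is in $j\ge2$ parts, more than $j/2$ of them have size at most $4n/j$. So the next merge also costs $\lesssim nj^{-1-2/d}$. The error sum-of-squares of $C$ is the sum of its merge costs, and therefore

$$\mathrm{ESS}(C)/n\lesssim\sum_{j\ge2}\min\{m^{-2/d},j^{-1-2/d}\}\longrightarrow0.$$

*Group-average.* Let $\bar d(A,B)$ be the mean of $|x-y|^\beta$ over $A\times B$, where $\beta\in\{1,2\}$. There is a map $\Psi$ into Hilbert space with $\|\Psi(x)-\Psi(y)\|^2=|x-y|^\beta$ (Schoenberg, 1938). Writing $\Psi_A$ for its mean over $A$,

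$$\bar d(A,B)=\|\Psi_A-\Psi_B\|^2+\tfrac12\bar d(A,A)+\tfrac12\bar d(B,B).$$

Merge heights are nondecreasing, so $\bar d(A,A)$ is at most the current height.

Carl (1997) proved that if a subset of Hilbert space can be covered by $j$ balls of radius $O(j^{-\sigma})$ for every $j$, then its convex hull can be covered by $2^j$ balls of radius $O(j^{-1/2-\sigma})$. The image under $\Psi$ of the ball of radius $R$ satisfies this with $\sigma=1/(2d)$. So among any $N/2$ clusters, two have $\|\Psi_A-\Psi_B\|^2\lesssim(\log N)^{-1-1/d}$.

Following Ackermann et al. (2014), divide the run into phases which reduce the number of clusters from $N$ to $\lfloor3N/4\rfloor$. Before each merge of a phase, more than $N/2$ of its initial clusters are untouched. The height therefore rises by $O((\log N)^{-1-1/d})$ during the phase. Summing over the phases with $N>m$ gives $\bar d(C,C)\lesssim(\log m)^{-1/d}$. ∎

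## 5. Conclusion

For mixtures of branching random walks, the model-based reading of single-link leads to a statistical guarantee. With a minimum cluster size, the algorithm asymptotically attains the Bayes risk for recovering a cluster in every fixed dimension. Overlap defeats all methods with positive probability up to dimension seven. From dimension eight on, single-link separates a growing number of overlapping walks, and the other classical algorithms do not.

Our proofs assume Poisson branching, Gaussian steps, and cluster sizes in a known range $[n,2n)$. The factor $1+o(1)$ concerns exact recovery of a cluster. When up to $n/10$ wrong points are tolerated, we prove optimality up to a constant factor.
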